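# The Price of Lossless Rounding in Online Multi-Class Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for online multi-class selection obtain group fairness by rounding a fair fractional allocation with no loss in expectation. We ask how far a class can fall below its fractional utility in the allocation actually made. With inventory $B$, every lossless online scheme has an input on which some class has expected shortfall $\Omega(\sqrt B)$. The scheme of Zargari et al. is therefore optimal among lossless schemes, up to a constant. If an expected loss of $\epsilon\le1$ units is allowed, the optimal shortfall is $\Theta(\min\{\sqrt B,1/\epsilon\})$, for any $K\ge4$ classes and any fixed number of labels per agent. With one spare unit, exact marginals and constant shortfall are possible together. An efficient scheme is within a logarithmic factor of our lower bound for any number of labels.

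## 1 Introduction

In online multi-class selection (OMcS), a seller allocates $B$ indivisible units to arriving agents who belong to overlapping classes. Zargari, Nekouyan, Hallett, Sun and Tan [ZNH+25] solve a fractional relaxation and round it online. Their rounding is *lossless*: on every fractional input, it respects the inventory and preserves each class's expected utility.

This guarantee cannot be improved in expectation. Housing or computing resources, however, are allocated once, and a class is affected by its realized utility. Standard concentration bounds allow that utility to miss its target by about $\sqrt B$ units. Offline, discrepancy theory removes this dependence on $B$. Online, the obvious remedy is to round each class separately. That controls only head counts, and even for $K$ disjoint classes it can overshoot the inventory by $K-1$ units.

This paper determines how far online rounding can be improved in this direction, and at what cost.

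### 1.1 Our Contributions

We measure a scheme by its *loss*, the deficit in a class's expected utility, and its *shortfall*, the expected positive part of the realized deficit. Let each agent have at most $r$ labels.

We first prove that loss $\epsilon$ forces shortfall $\Omega(\min\{\sqrt B,1/\epsilon\})$, already for four disjoint classes (Theorem 3.1). We then match this for every fixed $r$, with no dependence on the number of classes, the valuations or the horizon. For growing $r$ and $K\ge 2r+2$, we determine the optimum as $\min\{\sqrt B,\sqrt r/\epsilon\}$ up to a factor $O(\log 2B)$, using an efficient scheme (Corollary 4.4).

Finally, one spare unit reduces the shortfall of exactly lossless rounding from $\Theta(\sqrt B)$ to $O(r)$, with exponential tails. This gives a proportional fairness guarantee for the realized allocation (Section 5).

Technically, the main step is to balance vectors online while the running sum of the signs never leaves $[-2,2]$. If that sum is confined to $[-1,1]$, square-root discrepancy is unavoidable.

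### 1.2 Related Work

**Online rounding.** The scheme of [ZNH+25] has the same transition probabilities as the online level-set algorithm of Naor, Srinivasan and Wajc [NSW25], who prove strong negative dependence. This gives shortfall $O(\sqrt B)$, the best previous bound we know for lossless online rounding. We round one binary digit at a time, following [LSV86]. Offline, pairing the coordinates at each digit preserves cardinality constraints exactly [Doe07, AS26].

**Online discrepancy.** Alweiss, Liu and Sawhney [ALS21] balance vectors by linear feedback, and Algorithm 1 adapts their rule. Kulkarni, Reis and Rothvoss [KRR24] obtain $O(1)$-subgaussian prefix sums. Treating the number of accepted agents as an extra coordinate in their theorem handles a sufficiently large constant loss. It gives neither small loss nor a sure bound on the overshoot. Theorem 4.1 borrows stationary walks from [LSS22] and their Metropolis form from [Ade26, AT26]. Convex-order bounds appear in [ALS21, Erc26].

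**Online fair allocation.** Banerjee et al. [BGH+23] study proportional fairness for fractional public goods. Chen and Long [CL26] study realized fairness in randomized online fair division.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Statement and Assumptions

The integers $B,K,r\ge1$ and the fluctuation ratios $\theta_j$ are known. Agent $t$ has a nonempty label set $\mathcal J_t\subseteq[K]$ of size at most $r$ and a valuation $v_t\in[1,\min_{j\in\mathcal J_t}\theta_j]$. The agent arrives with a fractional decision $\tilde x_t\in[0,1]$, where $\sum_t\tilde x_t\le B$. The input is fixed in advance and its length is unknown.

A *rounding scheme* irrevocably chooses $x_t\in\{0,1\}$ at each arrival, and always keeps $\sum_tx_t\le B$. Class $j$ has utility $U_j(\mathbf x)=\sum_{t:j\in\mathcal J_t}v_tx_t$. Let $\bar v_j$ be the largest valuation appearing in class $j$. Let $v_j^\circ\le\bar v_j$ be the largest among its agents with $0<\tilde x_t<1$. Empty maxima are zero.

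### 2.2 Efficiency and Fairness Metrics

**Definition 1 (Loss and Shortfall).** A scheme has *loss* $\epsilon$ and *shortfall* $D$ if, for every input and class,
$$\mathbb E\big[U_j(\tilde{\mathbf x})-U_j(\mathbf x)\big]\le\epsilon\,\bar v_j,\qquad \mathbb E\big[(U_j(\tilde{\mathbf x})-U_j(\mathbf x))^+\big]\le D\,\bar v_j .$$
We write $D^*(\epsilon)$ for the infimum of $D$ over schemes with loss $\epsilon$.

We use the norm $\|X\|_\psi=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$. If $\|X\|_\psi\le c$, then $\mathbb E|X|\le c$ and $\Pr(|X|>cu)\le2e^{-u}$.

**Fact 2.1 ([NSW25, Section 4]).** Given $p_1,p_2,\ldots\in[0,1]$ online, an algorithm, here called Rounding, outputs negatively associated $y_t\in\{0,1\}$ with $\mathbb Ey_t=p_t$. Each prefix sum of $y$ is the floor or ceiling of the corresponding prefix sum of $p$.

Suppose $\sum_tp_t\le z$ with $z\ge1$, and let $X=\sum_tc_t(y_t-p_t)$ with $c_t\in[0,1]$. Negative association gives $\mathbb EX^2\le z$, and $\mathbb Ee^{\lambda X}\le e^{\lambda^2z}$ for $|\lambda|\le1$. Hence $\mathbb Ee^{|X|/\sqrt z}\le2e<8$, and
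$$\mathbb E|X|\le\sqrt z,\qquad\|X\|_\psi\le3\sqrt z.\tag{1}$$
In particular, Rounding has loss $0$ and shortfall $\sqrt B/2$.

## 3 A Lower Bound for Every Rounding Scheme

Suppose all fractional decisions equal $1/2$. A lossless scheme must accept exactly $k$ of the first $2k$ agents, since $B-k$ agents with $\tilde x_t=1$ might follow. Every second decision is thus fixed before that agent's labels are seen, and random labels produce a random walk. Loss $\epsilon$ lets the scheme reverse only an $O(\epsilon)$ fraction of these decisions.

**Theorem 3.1 (Loss versus Shortfall).** There is an absolute constant $c>0$ such that the following hold for $\epsilon\in[0,1]$, even if all valuations equal $1$.

(i) If $K\ge4$, then $D^*(\epsilon)\ge c\min\{\sqrt B,1/\epsilon\}$, even for single-labeled agents.

(ii) If $K\ge2r+2$ and $\epsilon>0$, then
$$D^*(\epsilon)\ge c\min\Big\{\sqrt B,\ \frac1\epsilon\sqrt{\frac r{\ln(2/\epsilon)}}\Big\}.$$

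The proof is in Appendix A. The theorem concerns schemes that accept arbitrary fractional inputs, as that of [ZNH+25] does. It does not restrict algorithms that design the relaxation and the rounding together.

## 4 Optimal Rounding with Small Loss

### 4.1 Balancing Phase: Signs with a Bounded Running Sum

Rounding halves amounts to choosing signs. We first solve this case for arbitrary vectors.

**Definition 2 ($q$-Signer).** A $q$-signer reads a fixed sequence $a_1,a_2,\ldots\in\mathbb R^d$ online and outputs random signs $\sigma_t$. Writing $S_t=\sum_{i\le t}\sigma_i$, it guarantees for every $t$ that
$$\mathbb E\sigma_t=0,\qquad |S_t|\le2\ \text{ always},\qquad\Pr(|S_t|=2)\le q.$$
Its *error* is $w_t=\sum_{i\le t}\sigma_ia_i$.

**Theorem 4.1 (Horizon-Free Signer).** For $q\in(0,1/5]$ and vectors with $\|a_t\|_1\le r$, there is a $q$-signer with $\|w_{t,i}\|_\psi\le100r/q$ at every time $t$ and in every coordinate $i$.

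The proof, in Appendix B.1, expresses $(w_t,S_t)$ as the conditional mean of a hidden stationary process. When $|S_t|=2$, the next sign is forced, and the hidden process must skip its Metropolis correction. The other sign histories supply the missing correction. The signer evaluates conditional expectations, and we do not claim it is efficient.

Our second signer is explicit. It occasionally swaps a forced decision with a free one, so every arrival has some chance of correcting the error.

> **Algorithm 1: FeedbackSign**
>
> **Input:** $q$ and a bound $n$ on the number of vectors, rescaled so that $\|a_t\|_2\le1$.
>
> **Initialize:** $\Lambda=\ln(4n^2)$ and $\eta=q^2/(64\Lambda)$. Output a fair sign $\sigma_1=\xi_0$.
>
> For each block $k\ge1$, consisting of arrivals $2k$ and $2k+1$, toss an independent coin.
>
> - *Regular block* (probability $1-q$): output $\sigma_{2k}=-\xi_{k-1}$ and then $\sigma_{2k+1}=\xi_k$, using $u_k=\frac1{1-q}a_{2k+1}-a_{2k}$.
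> - *Swapped block* (probability $q$): output $\sigma_{2k}=\xi_k$ and then $\sigma_{2k+1}=-\xi_{k-1}$, using $u_k=\frac{1-q}qa_{2k}$.
>
> The sign $\xi_k$ is drawn when needed, with mean $-\eta\langle w_{2k-1},u_k\rangle$ clipped to $[-1,1]$.

**Theorem 4.2 (Efficient Signer).** For $q\in(0,1/5]$ and at most $n$ vectors with $\|a_t\|_2\le\sqrt r$, Algorithm 1 is a $q$-signer with $\mathbb E|w_{t,i}|=O(\sqrt{r\ln(2n)}/q)$.

The proof is in Appendix B.2.

### 4.2 Rounding Phase: From Signs to Allocations

Index coordinates by pairs $(j,i)$ of a class and a valuation scale. For agent $t$, let $i_t=\lceil\log_2v_t\rceil$. Let $a_t$ have entry $v_t/2^{i_t}$ at $(j,i_t)$ for each $j\in\mathcal J_t$, and zeros elsewhere. Then $\|a_t\|_1\le r$ and $\|a_t\|_2\le\sqrt r$.

> **Algorithm 2: BalancedRounding**
>
> **Initialize:** $L=\lceil\log_2B\rceil$, a copy of Rounding, and $q$-signers $1,\ldots,L$, all independent.
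>
> When agent $t$ arrives:
>
> 1. Give the fractional part $p_t$ of $2^L\tilde x_t$ to Rounding. Set $x_t^L=2^{-L}(\lfloor2^L\tilde x_t\rfloor+y_t)$.
> 2. For $\ell=L,\ldots,1$: if $2^\ell x_t^\ell$ is odd, give $a_t$ to signer $\ell$, receive $\sigma$, and set $x_t^{\ell-1}=x_t^\ell+2^{-\ell}\sigma$. Otherwise set $x_t^{\ell-1}=x_t^\ell$.
> 3. Set $\hat x_t=x_t^0\in\{0,1\}$. Accept if $\hat x_t=1$ and a unit remains.

**Theorem 4.3 (Guarantees of BalancedRounding).** Let $q\in(0,1/5]$ and $\Delta_j=U_j(\hat{\mathbf x})-U_j(\tilde{\mathbf x})$.

(i) We have $\mathbb E\hat x_t=\tilde x_t$, and always $\sum_t\hat x_t\le\lceil\sum_t\tilde x_t\rceil+1$.

(ii) We have $\mathbb E[(\sum_t\hat x_t-B)^+]\le q$.

(iii) With the signer of Theorem 4.1, $\|\Delta_j\|_\psi\le(3+400r/q)v_j^\circ$.

(iv) With Algorithm 1 and $n=6B^2$, $\mathbb E|\Delta_j|=O(\sqrt{r\ln(2B)}/q)\,v_j^\circ$. Each arrival takes $O(r\log 2B)$ arithmetic operations.

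The proof is in Appendix B.3. Step 3 overrules exactly $(\sum_t\hat x_t-B)^+$ acceptances. The scheme therefore has loss $q$, and overruling adds at most $q$ to its shortfall. Taking $q=\epsilon/5$, or using Rounding when that is better, gives our main result.

**Corollary 4.4 (Optimal Trade-off).** For $\epsilon\in[0,1]$,
$$D^*(\epsilon)=O\Big(\min\Big\{\sqrt B,\ \frac r\epsilon,\ \frac{\sqrt{r\ln(2B)}}\epsilon\Big\}\Big).$$
For every fixed $r$, uniformly in $K\ge4$ and the fluctuation ratios,
$$D^*(\epsilon)=\Theta\big(\min\{\sqrt B,1/\epsilon\}\big).$$

For arbitrary $r$ and $K\ge2r+2$, our bounds match up to a constant when $\epsilon\le B^{-1/2}$. Otherwise they differ by a factor of at most $O(\sqrt{\ln(2B)\ln(2/\epsilon)})=O(\log 2B)$.

## 5 Improving Realized Fairness with One Spare Unit

Parts (i) and (iii) of Theorem 4.3, with $q=1/5$, show that the square-root barrier disappears once a single unit is held back.

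**Corollary 5.1 (One Spare Unit).** If $\sum_t\tilde x_t\le B-1$, Algorithm 2 accepts each agent with probability exactly $\tilde x_t$. For every class and every $u>0$,
$$\Pr\big(|U_j(\mathbf x)-U_j(\tilde{\mathbf x})|>2003\,r\,v_j^\circ u\big)\le2e^{-u}.$$

Recall that $\mathbf x$ is $\beta$-proportionally fair ($\beta$-PF) if $\frac1K\sum_jU_j(\mathbf w)/U_j(\mathbf x)\le\beta$ for all feasible $\mathbf w$. Say that a fractional algorithm has *margin* $\Gamma>0$ if it always ensures $U_j(\tilde{\mathbf x})\ge\Gamma v_j^\circ$ for all $j$.

**Corollary 5.2 (Realized Proportional Fairness).** Let $B\ge2$. Suppose a deterministic fractional algorithm with inventory $B-1$ has margin $\Gamma$ and is $\beta$-PF among fractional allocations. Let $\delta\in(0,1)$, and suppose $\tau=2003\,r\ln(2K/\delta)/\Gamma<1$. With probability at least $1-\delta$, its rounded allocation is $\frac B{B-1}\cdot\frac\beta{1-\tau}$-PF for inventory $B$.

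Indeed, a union bound gives $U_j(\mathbf x)\ge(1-\tau)U_j(\tilde{\mathbf x})$ for all $j$. Scaling a competitor by $(B-1)/B$ makes it feasible for the relaxation.

The class thresholds of [ZNH+25, Appendix C.1] give margin $(B-1)/(K\beta)$. With the other parameters fixed, the realized guarantee thus exceeds the fractional one by a factor $1+O(1/B)$. Chernoff bounds for Rounding give $1+O(1/\sqrt B)$. We have not optimized the constants.

## 6 Conclusion and Future Work

For boundedly many labels, the optimal shortfall of online rounding is inversely proportional to the permitted loss, until it reaches $\sqrt B$. Two questions remain open: closing the logarithmic gap for growing $r$, and attaining the bound of Theorem 4.1 efficiently.

## A Section 3 Proofs

### A.1 Proof of Theorem 3.1

Fix a scheme with loss $\epsilon\le1$ and shortfall $D$.

**Definition A.1 (Hard Instance).** The classes are $\mathsf o$, $\mathsf f$, and $(i,\pm1)$ for $i\in[r]$. Given $n\le B$ and $c_1,\ldots,c_n\in\{\pm1\}^r$, there are $2n$ agents, each with $v_t=1$ and $\tilde x_t=1/2$. Agent $2k-1$ has label $\mathsf o$. Agent $2k$ has the labels $(i,c_{k,i})$ for $i\in[r]$. A *filler* is an additional agent with label $\mathsf f$ and $v_t=\tilde x_t=1$.

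One pair followed by $B-1$ fillers forces a rejection. One of the three classes $\mathsf o,(1,c_{1,1}),\mathsf f$ then has deficit at least $1/2$. Hence $D\ge1/6$.

**The count is nearly forced.** Fix the $c_k$, and let $e_k=\sum_{t\le2k}x_t-k$. The classes $\mathsf o,(1,+1),(1,-1)$ partition the first $2k$ agents. The input may stop there, so $\mathbb Ee_k\ge-3\epsilon$.

The input may instead continue with $B-k$ fillers. At least $e_k^+$ of them are rejected, so $\mathbb Ee_k^+\le\epsilon$. Thus $\mathbb E|e_k|\le5\epsilon$, and
$$d_k:=x_{2k-1}+x_{2k}-1=e_k-e_{k-1}$$
satisfies $|d_k|\le1$ and $\mathbb E|d_k|\le10\epsilon$.

**Shortfall controls discrepancy.** Stop after $2n$ agents, and let $E_j=U_j(\mathbf x)-U_j(\tilde{\mathbf x})$. For each $i$, the three errors $E_{\mathsf o},E_{(i,+1)},E_{(i,-1)}$ sum to $e_n$. Since $|y|=y+2(-y)^+$, their expected absolute values sum to at most $\epsilon+6D\le12D$.

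The vector $Z=\sum_k(x_{2k}-\frac12)c_k$ has coordinates $E_{(i,+1)}-E_{(i,-1)}$. Therefore
$$\mathbb E\|Z\|_1\le12rD.\tag{2}$$

**Random labels.** Now draw the $c_k$ independently and uniformly, and write
$$Z=M+R,\qquad M=\sum_k(\tfrac12-x_{2k-1})c_k,\qquad R=\sum_kd_kc_k.$$
The decision $x_{2k-1}$ is made before $c_k$ is revealed, so each coordinate of $2M$ is a simple random walk. Khintchine's inequality gives $\mathbb E\|M\|_1\ge\frac r2\sqrt{n/2}\ge r\sqrt n/3$. We show that
$$\mathbb E\|Z\|_1\ge r\sqrt n/6\tag{3}$$
in each of three cases.

**Case 1: $r=1$ and $n\le(60\epsilon)^{-2}$.** Here $\mathbb E|R|\le10\epsilon n\le\sqrt n/6$.

**Case 2: $0<\epsilon\le10^{-4}$ and $n\le r/(120\epsilon\nu)^2$, where $\nu=\sqrt{2\ln(2/\epsilon)}$.** Put $s=\nu+20\sqrt{r/n}$. Then
$$\|R\|_1\le s\sqrt r\sum_k|d_k|+\max_{u\in\{\pm1\}^r}G_u,\qquad G_u=\sum_k\big(|\langle u,c_k\rangle|-s\sqrt r\big)^+.$$
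For $\lambda=s/\sqrt r$, independence gives $\mathbb Ee^{\lambda G_u}\le(1+2e^{-s^2/2})^n\le e^{\epsilon n}$. Summing over $u$ and applying Jensen's inequality gives $\mathbb E\max_uG_u\le(r+\epsilon n)/\lambda$. Consequently,
$$\frac{\mathbb E\|R\|_1}{r\sqrt n}\le11\epsilon\nu\sqrt{n/r}+200\epsilon+\frac1{20}\le\frac16.$$

**Case 3: $n\le r/16$.** We have $2\|Z\|_1\ge\min_{\sigma\in\{\pm1\}^n}\|\sum_k\sigma_kc_k\|_1$. Each of these $2^n$ variables has mean at least $r\sqrt{n/2}$. Each changes by at most $2$ when one of the $nr$ input signs changes, so it is subgaussian with variance proxy $nr$. Thus
$$2\,\mathbb E\|Z\|_1\ge r\sqrt{n/2}-\sqrt{2nr\cdot n\ln2}\ge r\sqrt n/3.$$

In each case, (2) and (3) give $D\ge\sqrt n/72$. Take the largest admissible integer $n\le B$, and use $D\ge1/6$ if no positive integer is admissible. Case 1, on the single-labeled instance, proves (i). Case 2 proves (ii) for $\epsilon\le10^{-4}$, and Case 3 proves it for larger $\epsilon$. ∎

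## B Section 4 Proofs

### B.1 Proof of Theorem 4.1

Put $b=50r/q$ and $\delta=q/5$. Let $\mu$ be the probability density on $\mathbb R^d\times\{\pm1\}$ with $\mu(W,s)\propto e^{-\|W\|_1/b}$. We construct the signs jointly with hidden states $H_t=(W_t,s_t)$. Let $\mathcal F_t$ be generated by $\sigma_1,\ldots,\sigma_t$ alone. We maintain three invariants.

- **(I1)** $H_t$ has density $\mu$.
- **(I2)** $w_t=\mathbb E[W_t\mid\mathcal F_t]$ and $S_t=5\,\mathbb E[s_t\mid\mathcal F_t]$.
- **(I3)** $|S_t|\le2$, and $\Pr(|S_t|=2\mid H_t)\le1/2$.

They hold at $t=0$ with $H_0\sim\mu$. Assume them at time $t-1$.

**The hidden move.** The map $\iota(W,s)=(W-10sa_t,-s)$ is a volume-preserving involution, and $|\ln(\mu(\iota h)/\mu(h))|\le10r/b=\delta$. Define
$$\rho(h)=\min\Big\{1,\frac{\mu(\iota h)}{\mu(h)}\Big\}\ge1-\delta,\qquad\kappa(h)=\Pr(|S_{t-1}|<2\mid H_{t-1}=h).$$
Let $f_0=(1-q)/2$ for even $t$ and $f_0=1/4$ for odd $t$. Set
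$$f=f_0\Big(1-\mathbf 1_{\{|S_{t-1}|<2\}}\frac{1-\rho(H_{t-1})}{\kappa(H_{t-1})}\Big),\qquad m=5\,\mathbb E[s_{t-1}(1-2f)\mid\mathcal F_{t-1}].$$
For even $t$, parity gives $\kappa=1$. For odd $t$, (I3) gives $\kappa\ge1/2$. Either way $f_0-\delta/2\le f\le f_0$, so $f\in[0.23,0.5]$. By (I2),
$$|m-(1-2f_0)S_{t-1}|\le5\delta=q.$$

**The sign.** Using fresh randomness, draw $S_t\in\{S_{t-1}\pm1\}$ with mean $m$. This is possible in each case:

- If $S_{t-1}=\pm1$, then $mS_{t-1}\in[0,2q]$. We get $|S_t|=2$ with probability $|m|/2\le q$, and $S_t=0$ otherwise.
- If $S_{t-1}=0$, then $|m|\le q<1$.
- If $S_{t-1}=\pm2$, then $f=1/4$ and $m=S_{t-1}/2$. The step is toward zero with certainty.

Hence $|S_t|\le2$ and
$$\Pr(|S_t|=2\mid\mathcal F_{t-1},H_{t-1})\le q.\tag{4}$$
The number $m$ depends only on $a_1,\ldots,a_t$ and the earlier signs, so the rule is online. Moreover, $\sigma_t$ and $H_{t-1}$ are independent given $\mathcal F_{t-1}$.

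**The coupling.** Set $H_t=\iota H_{t-1}$ with probability
$$f'=f-s_{t-1}(S_t-m)/10,$$
and $H_t=H_{t-1}$ otherwise. Since $|S_t-m|\le2$, we have $f'\in[0,1]$.

*Verification of (I1).* Averaging over $S_t$ turns $f'$ into $f$. The definition of $\kappa$ gives $\mathbb E[f\mid H_{t-1}=h]=f_0\rho(h)$. The density moved from $h$ to $\iota h$ is therefore $f_0\min\{\mu(h),\mu(\iota h)\}$, which equals the density moved back.

*Verification of (I2).* By conditional independence,
$$5\,\mathbb E[s_t\mid\mathcal F_t]=5\,\mathbb E[s_{t-1}(1-2f')\mid\mathcal F_t]=m+(S_t-m)=S_t.$$
Since $W_t=W_{t-1}+5(s_t-s_{t-1})a_t$, it follows that $\mathbb E[W_t\mid\mathcal F_t]=w_{t-1}+\sigma_ta_t=w_t$.

*Verification of (I3).* If $H_t=h$, then $H_{t-1}\in\{h,\iota h\}$. By (4), the joint density of $|S_t|=2$ and $H_t=h$ is at most
$$q\mu(h)+q\mu(\iota h)\le q(1+e^\delta)\mu(h)\le\mu(h)/2.$$

This completes the induction. By (I1) and (I2), $\mathbb ES_t=0$ for all $t$, so every sign is unbiased. Together with (I3) and (4), this makes the procedure a $q$-signer. Finally, Jensen's inequality gives
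$$\mathbb Ee^{|w_{t,i}|/(2b)}\le\mathbb Ee^{|W_{t,i}|/(2b)}=2.\qquad∎$$

### B.2 Proof of Theorem 4.2

We have $S_{2k+1}=\xi_k$, and $S_{2k}=0$ in regular blocks. Negating all signs preserves the law of the process. Hence Algorithm 1 is a $q$-signer.

Work with the rescaled vectors. It suffices to bound the error at odd times, since we may append a zero vector at an even time. Write $y_k=w_{2k+1}$. Let $F_k$ and $G_k$ be the vectors of block $k$ that receive the free and the forced sign, respectively. Then
$$y_k=y_{k-1}-\xi_{k-1}G_k+\xi_kF_k.$$
The two coefficients of $u_k$ have absolute sum at most $1/q$, so $\|u_k\|_2\le1/q$.

**A backward expansion.** Fix $m$ and a vector $\lambda$ with $\|\lambda\|_2\le1$. Start from $\lambda_m=\lambda$ and $\gamma_m=0$. For $k=m,\ldots,1$, define
$$g_k=\langle\lambda_k,F_k\rangle-\gamma_k,\qquad\lambda_{k-1}=\lambda_k-\eta g_ku_k,\qquad\gamma_{k-1}=\langle\lambda_k,G_k\rangle.$$
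Put $g_0=\langle\lambda_0,a_1\rangle-\gamma_0$. The quantities $\Phi_k=\langle\lambda_k,y_k\rangle-\gamma_k\xi_k$ satisfy $\Phi_0=g_0\xi_0$ and
$$\Phi_k-\Phi_{k-1}=g_k\big(\xi_k+\eta\langle y_{k-1},u_k\rangle\big).$$
Let $\zeta_k$ be $\xi_k$ minus the mean with which it is drawn. If no clipping occurs through block $m$, then
$$\langle\lambda,y_m\rangle=\sum_{k=0}^mg_k\zeta_k.\tag{5}$$
The $g_k$ depend only on the block coins. The pair $(\lambda_k,\gamma_k)$ depends only on the coins after block $k$.

**The coefficients are small.** Define
$$V_k=\|\lambda_k\|_2^2+\eta\gamma_k^2,\qquad X_k=V_{k-1}-V_k+\tfrac\eta9g_k^2,\qquad Y_k=2g_k\langle\lambda_k,u_k\rangle-\gamma_{k-1}^2+\gamma_k^2.$$
Condition on the coins after block $k$. Abbreviate $A=\langle\lambda_k,a_{2k}\rangle$, $A'=\langle\lambda_k,a_{2k+1}\rangle$ and $\gamma=\gamma_k$. Averaging over coin $k$ gives
$$\begin{aligned}\mathbb EY_k&=2(A'-\gamma)\big(A'-(1-q)A\big)+2(1-q)(A-\gamma)A-(1-q)A^2-qA'^2+\gamma^2\\&=(A'-\gamma)^2+(1-q)(A-A')^2=:Q.\end{aligned}$$
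By Cauchy–Schwarz, $|A-\gamma|$ and $|A'-\gamma|$ are at most $\frac32\sqrt Q$. Since $\eta\|u_k\|_2^2\le1/9$,
$$X_k=-\eta Y_k+\eta g_k^2\big(\eta\|u_k\|_2^2+\tfrac19\big)\le\eta(Q/2-Y_k).$$

Reveal the coins backward, and stop once a partial sum $X_m+\cdots+X_{k+1}$ exceeds $1$. Until then, $V_i\le2$ for all $i\ge k$. This gives $\|\lambda_k\|_2\le2$, and also $|\gamma_k|\le2$, because $\gamma_m=0$ and $|\gamma_k|\le\|\lambda_{k+1}\|_2$ for $k<m$. Hence
$$|Y_k|\le6\sqrt Q/q+6\sqrt Q\le8\sqrt Q/q.$$
Hoeffding's lemma and $\Lambda\eta=q^2/64$ give the conditional bound
$$\mathbb Ee^{\Lambda X_k}\le\exp\big(-\Lambda\eta Q/2+32\Lambda^2\eta^2Q/q^2\big)=1.$$

By the maximal inequality for nonnegative supermartingales, we stop with probability at most $e^{-\Lambda}$. If we never stop, then $\sum_{k\ge1}g_k^2\le18/\eta$ and $g_0^2\le16\le2/\eta$. Conditioning on the coins and applying the Azuma–Hoeffding inequality to (5) yields
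$$\Pr\big(\text{no clipping through block }m,\ |\langle\lambda,y_m\rangle|>x\big)\le e^{-\Lambda}+2e^{-\eta x^2/40}.\tag{6}$$

**Clipping is rare.** A first clipping in block $m+1$ requires $|\langle y_m,a\rangle|>q/\eta$ for one of that block's two vectors $a$. These vectors are fixed in advance, so (6) bounds the probability by $6e^{-\Lambda}$. There are at most $n/2$ blocks. Hence
$$\Pr(|w_{t,i}|>x)\le4ne^{-\Lambda}+2e^{-\eta x^2/40}.$$
Integrating over $0\le x\le n$ gives $\mathbb E|w_{t,i}|\le1+90\sqrt\Lambda/q$. Undoing the rescaling multiplies this by $\sqrt r$. ∎

### B.3 Proof of Theorem 4.3

Each $x_t^\ell$ is a multiple of $2^{-\ell}$ in $[0,1]$. The sequence $\mathbf x^\ell$ is independent of the internal randomness of signer $\ell$. We may therefore condition on it and treat that signer's input as fixed.

Let $S^\ell$ and $w^\ell$ be the signer's final sum and error, and let $N^\ell=\sum_tx_t^\ell$. Then $N^{\ell-1}=N^\ell+2^{-\ell}S^\ell$.

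**Part (i).** Every stage is unbiased. With $z=\sum_t\tilde x_t$, Fact 2.1 gives $N^L\le2^{-L}\lceil2^Lz\rceil\le\lceil z\rceil$. Since $|S^\ell|\le2$, every $N^\ell$ is strictly less than $\lceil z\rceil+2$. The claim follows because $N^0$ is an integer.

**Part (ii).** Let $\varphi(N)=(N-B)^+$, so that $\varphi(N^L)=0$. Condition on $\mathbf x^\ell$. The sum $S^\ell$ has the same parity as $2^\ell N^\ell$.

If the parity is odd, $S^\ell$ is a fair sign. The points $N^\ell\pm2^{-\ell}$ are consecutive multiples of $2^{1-\ell}$, and $\varphi$ is affine between them. Thus $\mathbb E\varphi(N^{\ell-1})=\varphi(N^\ell)$.

If the parity is even, $S^\ell\in\{0,\pm2\}$ has mean zero, so $\mathbb E[(S^\ell)^+]\le q$. Thus $\mathbb E\varphi(N^{\ell-1})\le\varphi(N^\ell)+2^{-\ell}q$. Summing over $\ell$ proves (ii).

**Parts (iii) and (iv).** We have
$$\Delta_j=2^{-L}\sum_{t:j\in\mathcal J_t}v_t(y_t-p_t)+\sum_{\ell=1}^L2^{-\ell}\sum_i2^iw^\ell_{(j,i)}.$$
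Agents with integral $\tilde x_t$ contribute nothing. Since $\sum_tp_t\le2^LB\le4^L$, inequality (1) bounds the $\psi$-norm of the first term by $3v_j^\circ$.

In the second term, only scales with $2^i<2v_j^\circ$ contribute, and their weights $2^i$ sum to at most $4v_j^\circ$. The triangle inequality and Theorem 4.1 give (iii).

Signer $\ell$ receives at most $2^\ell N^\ell\le2B(B+2)\le6B^2$ vectors, so the same argument with Theorem 4.2 gives the bound in (iv). Each $a_t$ has at most $r$ nonzero entries, so each of the $L$ signers uses $O(r)$ operations per arrival. ∎
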